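\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\vspace{0.5em}\noindent\textbf{#1}}
\begin{document}

\title{Communication-Optimal Periodic Averaging for Federated Reinforcement Learning in a Shared Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies federated learning (FL) for $m$ independent reinforcement learning (IRL) agents that act in one environment, so that the samples of each agent depend on all the others. The agents are exchangeable, and their interaction is otherwise arbitrary. We develop a periodic averaging method that finds an $\eps$-coarse correlated equilibrium over a policy class $\Pi$ in $O(\eps^{-1}\ln|\Pi|)$ server rounds. Apart from a burn-in, it takes $O(D\ln|\Pi|/(m\eps^2))$ episodes, where $D$ counts the trajectories that an agent has to explore. Linear speedup therefore survives arbitrary interaction. For large populations, we prove that the trade-off between rounds and episodes attained by this method is optimal up to a constant factor in the rounds. The lower bound allows arbitrary local updates, unlimited messages, and consensus steps of bounded reach. Without local updates, a further factor of order $1/\eps$ in the rounds is unavoidable.
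\end{abstract}

\begin{IEEEkeywords}
Independent Reinforcement Learning, Federated Learning, Linear Speedup, Local Updates, Communication Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
Vehicles on a road and radios in a frequency band are similar devices whose decisions affect one another. In independent reinforcement learning (IRL), each device learns from its own observations and rewards \cite{tan}. Since the devices are alike, they may hope to learn faster by pooling their experience through federated learning (FL). Xu, Li, Zhao and Zhang \cite{xu} proposed such a framework, federated IRL (FIRL), and asked how server rounds, local updates and device-to-device (D2D) consensus should be balanced. In their experiment, seven learning vehicles share one road. Their convergence bound, however, treats the local gradients as samples from one fixed objective, with a noise variance that averaging divides by the number of agents.

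Later work has obtained linear speedup and sharp communication bounds for federated reinforcement learning \cite{khod,salgia,maity}. In these works every agent samples its own copy of the environment. The argument does not carry over to agents that share an environment. Their rewards can be perfectly correlated, the exploration of one agent disturbs the measurements of the others, and every local update changes the problem that the others are solving. It is thus unclear whether FL gives such agents any speedup, and whether local updates save communication or only add drift.

The available results for interacting agents leave these questions open. Sharing experience works well empirically \cite{seac}, and sharing a policy loses nothing in homogeneous cooperative games \cite{chen}. Decentralized no-regret methods learn coarse correlated equilibria, but gain nothing from additional agents \cite{auer,song}. Yardim and He \cite{yardim} exploit symmetry through a mean-field approximation. Communication savings have been proved for games with a quasi-strongly monotone gradient field \cite{yoon} and for cooperative games \cite{xiong}. Adversarial bandit algorithms gain from parallel observations \cite{seldin,cesa}, but there the simultaneous actions do not alter each other's losses.

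This paper answers both questions for exchangeable agents, with no monotonicity, potential or weak-coupling assumption. First, we give a periodic averaging method that has linear speedup and needs only $O(\eps^{-1}\ln|\Pi|)$ server rounds to reach accuracy $\eps$. Second, for large populations with $A$ actions and $T$ episodes, we show that the least possible number of rounds is $\Theta(\ln A/(\eps\ln T))$. Consensus steps that reach up to $T$ agents per period do not change this order. A companion bound shows that $\Omega(\ln A/(\eps^2\ln T))$ rounds are needed without local updates. Hence combining local updates with averaging is necessary for optimality. This differs from smooth convex stochastic optimization, where either a mini-batch method or a single machine is optimal up to logarithms \cite{wood}.

Several of our tools are known. We use exponential weights with importance sampling \cite{auer}, trajectory reweighting \cite{kearns}, and logarithmic smoothing \cite{neu,sakhi}. Solving a random subproblem and then reweighting goes back to Clarkson \cite{clarkson}, and we analyze this step by sample compression \cite{lw}. The way local updates permit a large server step resembles clairvoyant multiplicative weights \cite{pil}. The round lower bounds use hidden chains, as in parallel optimization and boosting \cite{nem,karbasi}. The new work lies in handling the interaction: decoupling estimates drawn from the same episode, controlling agents that adapt to each other's subproblems, and ruling out messages sent through the environment.

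Section II sets up the model. Section III presents the method and its guarantee, and Section IV gives the lower bounds. Section V concludes, and the Appendix contains all proofs.

\section{System Model and Problem Formulation}
There are $m$ agents, which take part together in episodes of $H$ steps. At each step, an agent observes a local state and selects an action from a finite set $\mathcal A$. At the end, agent $i$ receives a return $1-y_i$, where $y_i\in[0,1]$ is its loss. Local states and losses are arbitrary functions of all agents' preceding actions in the episode and of a random seed $\omega$. The seeds of different episodes are independent and identically distributed. This covers partial observation, common noise, and both individual and team rewards.

Let $\Pi$ be a finite class of at least two deterministic policies, each mapping local histories to actions. Stochastic policies are mixtures over $\Pi$. A profile is a tuple $\bpi=(\pi_1,\dots,\pi_m)$, and $\bpi_{-i}$ omits agent $i$. The trajectory $\xi_i$ lists the local states and actions of agent $i$. We write $\pi\models\xi$ if $\pi$ prescribes every action recorded in $\xi$.

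Let $D$ bound the number of distinct trajectories $\xi_i$ that arise when $\pi_i$ ranges over $\Pi$, for any fixed $i$, $\omega$ and $\bpi_{-i}$. One can always take $D=\min\{|\Pi|,|\mathcal A|^H\}$. A \emph{one-step game} has $H=1$ and a single local state, so that $|\Pi|=D=A:=|\mathcal A|$.

\head{Assumption 1 (A1).} \textit{The agents are exchangeable: $\E_\omega[y_i]=\ell(\pi_i;\bpi_{-i})$ for one unknown function $\ell$ that does not depend on the order of the entries of $\bpi_{-i}$.}

\vspace{0.5em}
A1 holds in any environment if the agents are assigned to their positions uniformly at random in each episode. It places no limit on the influence of a single agent.

Interacting learners need not minimize any common function. We therefore measure what an agent could gain by changing its own policy. For a distribution $\sigma$ over profiles, let
\begin{equation}
\Gap(\sigma):=\max_{i,\,\pi\in\Pi}\Big[\E_{\sigma}\big[\ell(\pi_i;\bpi_{-i})-\ell(\pi;\bpi_{-i})\big]\Big]_+ .
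\end{equation}
If $\Gap(\sigma)\le\eps$, then $\sigma$ is an $\eps$-coarse correlated equilibrium.

A \emph{protocol} runs for $T$ episodes. Before each one, every agent chooses a policy as an arbitrary function of its view, which consists of shared and private randomness, its own experience, and the messages it has received. There are two kinds of communication, both with unlimited message size.
\begin{itemize}
\item In a \emph{server round}, all agents upload to the server and receive its reply. There are at most $R\le T$ rounds, triggered by any rule based on the agents' joint past. The last one follows the final episode, and the server then outputs $\sigma$. The rounds divide the episodes into periods.
\item In a \emph{consensus step}, neighbors in a graph $G$ exchange messages. A period has at most $E$ such steps, at times fixed when it begins. The \emph{reach} $b$ is the largest number of agents in a ball of radius $E$ in $G$. Without D2D links, $b=1$.
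\end{itemize}
A protocol has \emph{no local updates} if the sequence of profiles to be played in each period is fixed when that period begins. It is \emph{$\eps$-accurate} for a class of environments if $\E[\Gap(\sigma)]\le\eps$ on each of them.

Following \cite{xu}, let an upload cost $C_1$ and let one episode of work by one agent cost $C_2$. Our objective is $\eps$-accuracy at a small resource cost
\begin{equation}
\psi=m(C_1R+C_2T).
\end{equation}
Consensus steps are not charged, which only strengthens the lower bounds.

\section{Local Learning in Periodic Averaging Method}
The server keeps a parameter $\theta\in\mathbb R^\Pi$, initially zero, and the shared policy $p(\pi)\propto e^{\theta(\pi)}$. The method has a server learning rate $\eta$, a period length $\tau$, an exploration probability $\gamma$, and a number of candidates $K$. Put $\lambda=\eta/\tau$ and $q(\xi)=p(\{\pi:\pi\models\xi\})$. Each of the $R$ periods has three stages, with all draws independent across agents.

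\emph{1) Sampling.} Agent $i$ draws candidates $\nu_{i,1},\dots,\nu_{i,K}$ independently from $p$ and gives each the weight $w_{i,k}=1$.

\emph{2) Local learning.} In each episode $t$, agent $i$ draws a bit $B_{t,i}$ with mean $\gamma$. If $B_{t,i}=1$, it plays a fresh draw from $p$ and records
\begin{equation}
\tilde\ell_{t,i}(\pi)=\frac{y_{t,i}\,\mathbf 1[\pi\models\xi_{t,i}]}{\gamma\,q(\xi_{t,i})}.
\end{equation}
If $B_{t,i}=0$, it sets $\tilde\ell_{t,i}=0$, plays candidate $k$ with probability $\rho_k\propto w_{i,k}$, and updates that candidate by
\begin{equation}
w_{i,k}\leftarrow w_{i,k}\Big(1+\frac{8\lambda\,y_{t,i}}{(1-\gamma)\rho_k}\Big)^{-1}.
\end{equation}

\emph{3) Averaging.} After $\tau$ episodes, agent $i$ uploads $g_i$ and the server updates $\theta$, where
\begin{equation}
g_i=\frac m\eta\sum_t\ln\Big(1+\frac{\lambda\tilde\ell_{t,i}}m\Big),\quad
\theta\leftarrow\theta-\frac\eta m\sum_{i=1}^m g_i .
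\end{equation}

In the last round, the agents also report the policies they have played. The output $\sigma$ takes the profile of a uniformly random episode among all $T=R\tau$ and permutes it uniformly among the agents.

\head{Theorem 1 (T1).} \textit{Assume A1 and let $V=1+D/m$.}

\textit{(a) If $1\le\eta\le\tau$ and $\gamma=e^{-2\eta}/3$, then}
\begin{equation}\label{eq:main}
\begin{aligned}
\E[\Gap(\sigma)]\le{}&\frac{6\ln|\Pi|}{\eta R}+2e^{4\eta}\sqrt{\frac{\ln(K+1)}K}\\
&+\frac{16\eta\,(K+e^{4\eta}V)}{\tau}.
\end{aligned}
\end{equation}
\textit{In particular, for $\eps\le1/2$ the method is $\eps$-accurate with}
\begin{equation}\label{eq:rates}
R=O\Big(\frac{\ln|\Pi|}{\eps}\Big),\quad
T=O\Big(\Big(\frac Dm+\frac{\ln(1/\eps)}{\eps^2}\Big)\frac{\ln|\Pi|}{\eps^2}\Big).
\end{equation}

\textit{(b) If $\gamma=1$, so that there are no local updates, and if $\eta\le1$ and $\tau\ge V$, then $\E[\Gap(\sigma)]\le6\ln|\Pi|/(\eta R)+9\eta$. This gives $\eps$-accuracy with $R=O(\eps^{-2}\ln|\Pi|)$ and $T=O(V\eps^{-2}\ln|\Pi|)$.}

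\vspace{0.5em}\noindent
\emph{Remarks:} The proof is in Appendix A. The speedup does not come from averaging reward noise, which may be common to all agents. It comes from the agents' independent choices of policy. Their importance weights are uncorrelated however strongly their trajectories are coupled, and so the exploration cost $D$ is divided by $m$. The speedup is linear for $m\le D$ in part (b), and for $m\le\eps^2D/\ln(1/\eps)$ in part (a). In the latter range,
\begin{equation}
\psi=O\big((C_1m/\eps+C_2D/\eps^2)\ln|\Pi|\big).
\end{equation}

The term $9\eta$ in part (b) forces a server step of order $\eps$. It reflects the spread of the losses under $p$. But when this spread is large, a few random candidates already contain a policy that is clearly better than $p$, and local learning finds it. This gain cancels the penalty, which is why (\ref{eq:main}) allows $\eta\ge1$.

A direct implementation takes time linear in $|\Pi|$ per update. Also, $D$ can be exponential in $H$. This cannot be avoided in general, since $H$ unobserved steps can encode a bandit with $|\mathcal A|^H$ arms.

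\section{Lower Bounds on Communication Overheads}
Throughout this section $\eps\le1/32$. Unless stated otherwise, accuracy refers to all one-step games with $m$ agents and $A\ge2$ actions that satisfy A1. If the agents do not interact, one server round suffices for such games, because they can share out the actions and report sample means. Interaction changes this.

\head{Theorem 2 (T2).} \textit{Let $m\ge\eps^{-3}\ln A$. Every $\eps$-accurate protocol with reach $b$ satisfies}
\begin{equation}
R+1\ge\frac1{14\eps}\Big\lfloor\frac{\ln A}{\ln\Lambda}\Big\rfloor,\quad
\Lambda=\frac{30000\,bT^2(R+1)^4}{\eps}.
\end{equation}
\textit{In particular, $R+1\ge1/(14\eps)$ whenever $bT^2\le\eps^5A$.}

\vspace{0.5em}
Two companion bounds, obtained by more standard arguments, show what local updates contribute and how many episodes are needed.

\head{Proposition 1 (P1).} \textit{Let $A\ge\eps^{-5}$ and $m\ge\eps^{-4}\ln A$. Every $\eps$-accurate protocol with no local updates satisfies}
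\begin{equation}
(R+1)\lceil\log_2(16T^2)\rceil>\frac{\ln A}{10240\,\eps^2}.
\end{equation}

\head{Proposition 2 (P2).} \textit{Consider the environments satisfying A1 with $H=1$, $S$ local states and $A$ actions, and let $\Pi$ contain all $A^S$ policies. Regardless of communication, $\eps$-accuracy requires $T\ge SA/(512\,\eps^2\min\{m,A\})$.}

\head{Corollary 1.} \textit{There is an absolute constant $T_0$ with the following property. Suppose that}
\[
\max\{T_0,(\eps^{-1}\ln A)^{10}\}\le T\le A^{1/4},
\]
\textit{$m\ge A/\sqrt T$ and $b\le T$. Then the least number of server rounds of an $\eps$-accurate protocol with at most $T$ episodes is}
\begin{equation}
\Theta\Big(\frac{\ln A}{\eps\ln T}\Big),
\end{equation}
\textit{and the method of Section III attains this order without consensus steps. With no local updates, $\Omega(\ln A/(\eps^2\ln T))$ rounds are necessary.}

\begin{table*}
\centering
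\caption{One-step games. The lower bounds hold under the conditions of Corollary 1.}
\label{tab}
\begin{tabular}{l|c|c}
\toprule
Methods & Episodes & Server rounds\\
\midrule
IRL by separate bandit learners \cite{auer} & $O(A\eps^{-2}\ln A)$ & only to collect the output\\
FIRL without local updates, T1(b) & $O((A/m+1)\eps^{-2}\ln A)$ & $O(\eps^{-2}\ln A)$\\
FIRL with local updates, T1(a), $\eta=1$ & $O((A/m+\eps^{-2}\ln(1/\eps))\eps^{-2}\ln A)$ & $O(\eps^{-1}\ln A)$\\
\midrule
Best protocol without local updates & $T$ & $\Omega(\eps^{-2}\ln A/\ln T)$\\
Best protocol, attained by T1(a) & $T$ & $\Theta(\eps^{-1}\ln A/\ln T)$\\
\bottomrule
\end{tabular}
\end{table*}

\vspace{0.5em}\noindent
\emph{Remarks:} The proofs are in Appendices B and C, and Table \ref{tab} compares the bounds. In P2 we have $D=A$ and $\ln|\Pi|=S\ln A$, so the episode count of T1(b) is optimal up to a factor $O(\ln D)$. For one-step games with $b=1$ and
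\[
c\,\eps^{-9/2}\sqrt A\ln A\le m\le\eps^2A/\ln(1/\eps),
\]
where $c$ is a large constant, (\ref{eq:rates}) gives $T^2\le\eps^5A$. By P2 and T2, its episodes and its rounds are then both optimal up to $O(\ln A)$.

T2 also limits what consensus can do in the worst case. While $\Lambda\le A$, the graph enters the bound only through $\ln b$, whatever its algebraic connectivity and whatever is exchanged. The bound says nothing once $T$ exceeds $\sqrt A$. Over long runs, agents may signal to each other through their returns, as they do in multi-player bandits \cite{sic}, and our proof excludes this only for shorter runs.

\section{Conclusions}
This paper has shown that exchangeable agents in one environment obtain linear speedup from FL, however they interact. The price of interaction is paid in server rounds. For large populations, the required number has order $1/\eps$ up to logarithms. Periodic averaging with local learning attains it, while every protocol without local updates needs order $1/\eps^2$.

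Several questions remain. We have not determined the optimal number of rounds for small populations, or whether the burn-in in (\ref{eq:rates}) can be removed. Our guarantee concerns coarse correlated equilibria, which need not be Nash equilibria or maximize a team reward. It would also be useful to obtain the same round complexity with polynomial dependence on $H$ in fully observed Markov games.

\onecolumn
\appendices
\section{Proof of Theorem 1}
Functions on $\Pi$ are combined pointwise, and $\ip pf=\sum_\pi p(\pi)f(\pi)$. The symbol $\E_t$ conditions on everything before episode $t$, including the current candidates. Define
\[
\ell_{t,i}=\ell(\cdot\,;\bpi_{t,-i}),\qquad \bar\ell_t=\frac1m\sum_i\ell_{t,i},\qquad \mu_t=\E_t\bar\ell_t,\qquad L_t=\frac1m\sum_i\ell_{t,i}(\pi_{t,i}),
\]
\[
Y_t=\frac1m\sum_i\tilde\ell_{t,i},\qquad X_t=\frac1\lambda\sum_i\ln\Big(1+\frac{\lambda\tilde\ell_{t,i}}m\Big),\qquad \Phi_c(f)=-\frac1c\ln\ip p{e^{-cf}}.
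\]
Note that $0\le X_t\le Y_t$, that $\Phi_c$ is concave, and that $\lambda\le1$ in both parts of T1. Within a period, let $F_i$, $F$, $\bar L$ and $g$ be the averages over $t$ of $\ell_{t,i}$, $\bar\ell_t$, $L_t$ and $X_t$. Thus $g=\frac1m\sum_ig_i$. Put $n=F-g$. We suppress the period index, and $\sum_r$ sums over the periods.

\subsection{Estimation in a Shared Episode}
\head{Lemma 1.} \textit{For every agent $i$, policy $\pi$ and set $I$ of agents,}
\[
\E_t\tilde\ell_{t,i}=\E_t\ell_{t,i},\qquad \E_t\ip p{\tilde\ell_{t,i}^2}\le D/\gamma,\qquad \E_t\prod_{i\in I}\tilde\ell_{t,i}(\pi)\le1 .
\]
\begin{IEEEproof}
Fix $\omega$ and the policies of the agents outside $I$. Let $\xi_i^*$ and $y_i^*$ be the trajectories and losses in the reference episode in which all of $I$ play $\pi$. By induction over the $H$ steps, the following are equivalent:
\begin{itemize}
\item $\pi\models\xi_{t,i}$ for all $i\in I$;
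\item the actual episode coincides with the reference episode;
\item $\pi_{t,i}\models\xi_i^*$ for all $i\in I$.
\end{itemize}
The last condition restricts each agent's draw separately. The probability that it holds and that $B_{t,i}=1$ for all $i\in I$ is therefore $\prod_{i\in I}\gamma q(\xi_i^*)>0$. On this event the product in the lemma equals $\prod_{i\in I}y_i^*/(\gamma q(\xi_i^*))$, and otherwise it is zero. Its mean is $\prod_{i\in I}y_i^*\le1$, which proves the third claim. Taking $I=\{i\}$ and averaging over $\omega$ and $\bpi_{t,-i}$ proves the first.

For the second, $\ip p{\tilde\ell_{t,i}^2}\le B_{t,i}/(\gamma^2q(\xi_{t,i}))$. Given $\omega$, $\bpi_{t,-i}$ and $B_{t,i}=1$, at most $D$ trajectories $\xi$ are possible, and each has probability $q(\xi)$.
\end{IEEEproof}

\head{Lemma 2.} \textit{We have}
\[
\E_t\ip p{Y_t-X_t}\le\frac{\eta V}{2\gamma\tau},\qquad
\E\ip p{n^2}\le\frac{(4+\eta)V}{\gamma\tau},\qquad
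\E\Big[\max_\pi\frac1T\sum_{t=1}^T(X_t-\bar\ell_t)(\pi)\Big]_+\le\frac{4\ln|\Pi|}{\eta R}+\frac{2\eta}\tau .
\]
\begin{IEEEproof}
Since $x-\ln(1+x)\le x^2/2$ for $x\ge0$, we have $Y_t-X_t\le\frac\lambda{2m^2}\sum_i\tilde\ell_{t,i}^2$. Lemma 1 gives the first bound.

Lemma 1 also gives $\E_t\ip p{Y_t^2}\le1+D/(\gamma m)$, so $\E_t\ip p{(\bar\ell_t-X_t)^2}\le2V/\gamma$. The conditional mean $\beta_t=\E_t(\bar\ell_t-X_t)=\E_t(Y_t-X_t)$ takes values in $[0,1]$, so $\ip p{\beta_t^2}\le\eta V/(2\gamma\tau)$. Write $n$ as the average of the martingale differences $\bar\ell_t-X_t-\beta_t$ plus the average of the $\beta_t$. Then $\E\ip p{n^2}\le2\cdot2V/(\gamma\tau)+2\cdot\eta V/(2\gamma\tau)$, which is the second bound.

Expanding the product and applying Lemma 1 to every subset of agents yields
\[
\E_te^{\lambda X_t}=\E_t\prod_i\Big(1+\frac{\lambda\tilde\ell_{t,i}}m\Big)\le1+\lambda\mu_t+\sum_{j\ge2}\frac{\lambda^j}{j!}\le e^{\lambda\mu_t+\lambda^2}.
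\]
Hoeffding's lemma gives $\E_te^{-\lambda\bar\ell_t}\le e^{-\lambda\mu_t+\lambda^2/8}$. By Cauchy--Schwarz, $\E_te^{\lambda(X_t-\bar\ell_t)/2}\le e^{\lambda^2}$. Iterate over $t$, sum over $\pi$, and add one for the positive part. Jensen's inequality then bounds the third quantity by $\frac2{\lambda T}(\ln(|\Pi|+1)+T\lambda^2)$. Finally, $\lambda T=\eta R$ and $|\Pi|+1\le|\Pi|^2$.
\end{IEEEproof}

By A1 and the random permutation in the output, $\Gap(\sigma)=[\frac1T\sum_tL_t-\min_\pi\frac1T\sum_t\bar\ell_t(\pi)]_+$. The server update telescopes:
\[
\sum_r\Phi_\eta(g)=-\frac1\eta\ln\Big(\frac1{|\Pi|}\sum_\pi e^{-\eta\sum_rg(\pi)}\Big)\le\min_\pi\sum_rg(\pi)+\frac{\ln|\Pi|}\eta .
\]
Together with Lemma 2, this gives
\begin{equation}\label{eq:red}
\E[\Gap(\sigma)]\le\E\Big[\frac1R\sum_r\big(\bar L-\Phi_\eta(g)\big)\Big]_++\frac{5\ln|\Pi|}{\eta R}+\frac{2\eta}\tau .
\end{equation}

\subsection{The Gain from Local Learning}
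In this subsection the parameters are those of part (a), $\kappa=4\eta$, and expectations are conditional on the history before the current period. Put
\[
Z_i=\ip p{e^{-\kappa F_i}},\qquad \hat Z_i=\frac1K\sum_ke^{-\kappa F_i(\nu_{i,k})},\qquad \hat\Phi=-\frac1{\kappa m}\sum_i\ln\hat Z_i .
\]
The function $F_i$ depends on the candidates of agent $i$, because the other agents adapt to them. The next lemma shows that the candidates nevertheless represent $p$ well, on average over the agents.

\head{Lemma 3.} \textit{$\hat\Phi\le\Phi_\kappa(F)+\Gamma$, where $\Gamma\ge0$ and $\E\Gamma\le2e^\kappa\sqrt{\ln(K+1)/K}$.}
\begin{IEEEproof}
Independently of the run, draw a Poisson variable $N$ with mean $\kappa$, and draw episodes $t_1,\dots,t_N$ of the period independently and uniformly. The mean of $P_i=\prod_{j=1}^N(1-\ell_{t_j,i})$ over these draws is $\E_N(1-F_i)^N=e^{-\kappa F_i}$. Hence, by convexity,
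\[
\E[Z_i-\hat Z_i]_+\le\E[d_i]_+,\qquad\text{where } d_i=\frac1K\sum_k\big(\ip p{P_i}-P_i(\nu_{i,k})\big).
\]
Generate all fresh draws from $p$ in advance. Condition on them, on $N$, and on $t_1,\dots,t_N$. The candidates remain independent with law $p$. The profiles in the $N$ episodes are specified by an array in $\{0,\dots,K\}^{m\times N}$, whose entries name the candidate played, with $0$ for the fresh draw.

Fix any such array and any set $I$ of agents, and form $P_i$ and $d_i$ from this array. Then all the $P_i$ depend only on the named candidates. Each agent has at most $N$ of these, and they contribute at most $N/K$ to $d_i$. Let $d_i'$ be the contribution of the others. Given the named candidates, $\sum_{i\in I}d_i'$ is a sum of at most $mK$ independent centered variables, each in an interval of length $1/K$. It is therefore sub-Gaussian with variance proxy $m/(4K)$.

There are at most $(K+1)^{m(N+1)}$ choices of the array and of $I$. The array realized by the run is one of them, and $\sum_i[d_i']_+=\max_I\sum_{i\in I}d_i'$. The sub-Gaussian maximal inequality gives
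\[
\E\,\frac1m\sum_i[d_i]_+\le\frac NK+\sqrt{\frac{(N+1)\ln(K+1)}{2K}} .
\]
By concavity, averaging over $N$ allows us to replace $N$ by $\kappa$.

Since $\hat Z_i\ge e^{-\kappa}$, we have $\ln(Z_i/\hat Z_i)\le e^\kappa[Z_i-\hat Z_i]_+$. Also $\frac1m\sum_i\Phi_\kappa(F_i)\le\Phi_\kappa(F)$. So the lemma holds with $\Gamma=\frac{e^\kappa}{\kappa m}\sum_i[Z_i-\hat Z_i]_+$, because $\kappa\ge4$ gives $\E\Gamma\le e^\kappa\big(1/K+0.4\sqrt{\ln(K+1)/K}\big)$.
\end{IEEEproof}

\head{Lemma 4.} \textit{Let $Q=\frac1{m\tau}\sum_{t,i}(1-B_{t,i})y_{t,i}/(1-\gamma)$. Then $Q\le\hat\Phi+\frac1{2\kappa}\ln U+\Gamma'$, where $U>0$, $\E U\le1$, $\Gamma'\ge0$ and $\E\Gamma'\le16\eta K/\tau$.}
\begin{IEEEproof}
Fix agent $i$, and let $\rho_t$ be its distribution over candidates in episode $t$. Put $z_{t,k}=y_{t,i}/((1-\gamma)\rho_{t,k})$ if $B_{t,i}=0$ and candidate $k$ is played, and $z_{t,k}=0$ otherwise. The final weights are $w_k=\prod_t(1+8\lambda z_{t,k})^{-1}$. Since $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$,
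\[
\ln\Big(\frac1K\sum_kw_k\Big)=\sum_t\ln\ip{\rho_t}{(1+8\lambda z_t)^{-1}}\le-8\lambda\sum_t\ip{\rho_t}{z_t}+(8\lambda)^2\sum_t\ip{\rho_t}{z_t^2}.
\]
Let $U_i=\frac1K\sum_ke^{-2\kappa F_i(\nu_{i,k})}/w_k$. Cauchy--Schwarz gives $\hat Z_i^2\le U_i\cdot\frac1K\sum_kw_k$. As $8\lambda\tau=2\kappa$, we obtain
\[
\frac1\tau\sum_t\ip{\rho_t}{z_t}\le-\frac1\kappa\ln\hat Z_i+\frac1{2\kappa}\ln U_i+\frac{8\lambda}\tau\sum_t\ip{\rho_t}{z_t^2}.
\]
Here $\ip{\rho_t}{z_t}=(1-B_{t,i})y_{t,i}/(1-\gamma)$ and $\E_t\ip{\rho_t}{z_t^2}\le K/(1-\gamma)\le2K$.

The $k$th summand of $U_i$ equals $\prod_te^{-8\lambda\ell_{t,i}(\nu_{i,k})}(1+8\lambda z_{t,k})$. Given the past and $\bpi_{t,-i}$, the mean of $z_{t,k}$ is $\ell_{t,i}(\nu_{i,k})$. So every factor has conditional mean at most one, and $\E U_i\le1$. Average over $i$, set $U=\frac1m\sum_iU_i$, and use the concavity of the logarithm.
\end{IEEEproof}

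The next lemma is the cancellation that permits a large server step.

\head{Lemma 5.} \textit{$\gamma\ip pF+(1-\gamma)\Phi_\kappa(F)\le\Phi_\eta(g)+\ip pn+\frac{e^{2\eta}}{2\eta}\ip p{n^2}$.}
\begin{IEEEproof}
Let $x=\Phi_\kappa(F)\in[0,1]$ and $v=e^{2\eta(x-F)}\ge e^{-2\eta}$. Then $\ip p{v^2}=1$, so $d:=1-\ip pv$ equals $\frac12\ip p{(v-1)^2}$. From $-\ln v\le1/v-1=(v-1)^2/v+1-v$ we get
\[
2\eta\big(\ip pF-x\big)\le(2e^{2\eta}+1)d\le d/\gamma .
\]
Since $n\le1$ and $(e^z-1-z)/z^2$ is increasing, $e^{2\eta n}\le1+2\eta n+e^{2\eta}n^2$. Therefore
\[
\eta\big(x-\Phi_\eta(g)\big)=\ln\ip p{\sqrt v\,e^{\eta n}}\le\tfrac12\ip p{v+e^{2\eta n}}-1\le-\frac d2+\eta\ip pn+\frac{e^{2\eta}}2\ip p{n^2}.
\]
Multiply the first display by $\gamma/(2\eta)$ and the second by $1/\eta$, and add them.
\end{IEEEproof}

\subsection{Completion of the Proof}
Define
\[
\Delta_t=L_t+(1-\gamma)\ip p{\bar\ell_t}-\frac1m\sum_i(1-B_{t,i})y_{t,i}-\ip p{Y_t}.
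\]
We have $\ip p{Y_t}=\frac1{\gamma m}\sum_iB_{t,i}y_{t,i}$, $\E_tY_t=\mu_t$ and $\E_tL_t=\E_t\frac1m\sum_iy_{t,i}$. Hence $\E_t\Delta_t=0$. In both parts of T1, $|\Delta_t|\le1/\gamma$. Thus
\begin{equation}\label{eq:mart}
\E\Big|\frac1T\sum_{t=1}^T\Delta_t\Big|\le\frac1{\gamma\sqrt{R\tau}}\le\frac1{2\eta R}+\frac\eta{2\gamma^2\tau}.
\end{equation}

For part (a), Lemmas 3--5 show that in every period
\[
\bar L-\Phi_\eta(g)\le\frac1\tau\sum_t\Delta_t+\frac{1-\gamma}{8\eta}\ln U+\Gamma+\Gamma'+\frac1\tau\sum_t\ip p{Y_t-X_t}+\frac{e^{2\eta}}{2\eta}\ip p{n^2}.
\]
The last four terms are nonnegative. By Lemma 2, the last two have total mean at most $3e^{2\eta}V/(\gamma\tau)=9e^{4\eta}V/\tau$. Moreover, $\E[\sum_r\ln U]_+\le\E\prod_rU\le1$. Substituting into (\ref{eq:red}) and using (\ref{eq:mart}) gives
\[
\E[\Gap(\sigma)]\le\frac{5\ln|\Pi|+5/8}{\eta R}+2e^{4\eta}\sqrt{\frac{\ln(K+1)}K}+\frac{16\eta K+2\eta+4.5\eta e^{4\eta}+9e^{4\eta}V}\tau ,
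\]
which implies (\ref{eq:main}). For (\ref{eq:rates}), take $\eta=1$ and $R=\lceil18\eps^{-1}\ln|\Pi|\rceil$. Then choose $K=O(\eps^{-2}\ln(1/\eps))$ and $\tau=O((K+V)/\eps)$ so that each term of (\ref{eq:main}) is at most $\eps/3$.

For part (b), $g\ge0$ implies $\ip pg-\Phi_\eta(g)\le\frac\eta2\ip p{g^2}\le\eta(1+\ip p{n^2})$. Hence
\[
\bar L-\Phi_\eta(g)\le\frac1\tau\sum_t\Delta_t+\frac1\tau\sum_t\ip p{Y_t-X_t}+\eta\big(1+\ip p{n^2}\big).
\]
The last two terms are nonnegative, with total mean at most $6.5\eta$. Now (\ref{eq:red}) and (\ref{eq:mart}) give the stated bound. Take $\eta=\eps/18$, $\tau=\lceil V\rceil$ and $R=\lceil216\eps^{-2}\ln|\Pi|\rceil$. \hfill$\blacksquare$

\section{Proof of Theorem 2}
\subsection{Games with Hidden Stages}
Take functions $f_1,\dots,f_M:\mathcal A\to[-1,1]$, and put $f_{M+1}=0$. For actions $(a_1,\dots,a_m)$, write $\bar f_j=\frac1m\sum_if_j(a_i)$. In each episode the environment draws a threshold $\vartheta$ uniformly from $[\eps,2\eps]$. The \emph{stage} is
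\[
J=\min\{j:\bar f_j<\vartheta\}\le M+1,
\]
and agent $i$ receives the return $(1+f_J(a_i))/2$. This game satisfies A1. Let $\mathcal G_j$ be the variant in which all returns are $1/2$ whenever $J>j$. It depends only on $f_1,\dots,f_j$. For a distribution $\sigma$, let $\alpha_j$ be the probability of $J=j$ under $\sigma$ and $\vartheta$.

\head{Lemma 6.} \textit{If $m\ge4M/\eps^2$, then $2\Gap(\sigma)\ge\max_a\sum_{j\le M}\alpha_jf_j(a)-3\eps$.}
\begin{IEEEproof}
The average of $f_J(a_i)$ over the agents is $\bar f_J<2\eps$. If one agent switches to $a$, every $\bar f_j$ moves by at most $2/m$. So the new stage $J'$ differs from $J$ with probability at most $2M/(m\eps)\le\eps/2$, and $\E f_{J'}(a)\ge\sum_j\alpha_jf_j(a)-\eps$. Average the gain from switching over the agents.
\end{IEEEproof}

\subsection{Each Stage Costs a Server Round}
Set $M=R+1$, $\phi=\eps/(100TM^2)$ and $\delta=\phi/(50MbT)$, so that $\Lambda=6M/\delta$. Draw all values $f_j(a)\in\{0,1\}$ independently with mean $\delta$. All runs below share the protocol's randomness and the thresholds $\vartheta_1,\dots,\vartheta_T$.

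Let $t_j$ be the first episode of the true run with $J>j$. Thus $t_0=1$, and we put $t_j=\infty$ if there is no such episode. Let $\mathcal E_j$ be the event that $t_j\le T$ and no server round takes place between episodes $t_{j-1}$ and $t_j$. This includes the case $t_j=t_{j-1}\le T$.

\head{Lemma 7.} \textit{$\Pr(\mathcal E_j)\le1/(25M)$ for $1\le j\le M$.}
\begin{IEEEproof}
Up to the choice of actions in episode $t_{j-1}$, the true run agrees with the run on $\mathcal G_{j-1}$. In particular, the latter run determines $t_{j-1}$. Define the \emph{reference run} as the run on $\mathcal G_{j-1}$ with all server rounds after episode $t_{j-1}$ suppressed. The agents' rules are extended arbitrarily to any views that could not otherwise occur. The reference run is independent of $f_j$, and its actions in episode $t$ are independent of $\vartheta_t$.

Let $W$ be the set of agents that ever play an action $a$ with $f_j(a)=1$ in the reference run. Call an agent \emph{exposed} if it is within distance $E$ of $W$. Each agent is exposed with probability at most $bT\delta$. Consider two conditions:
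\begin{itemize}
\item[(i)] at most $\phi m$ agents are exposed;
\item[(ii)] in every episode $t$ of the reference run, $|\vartheta_t-\bar f_l|>\phi$ for all $l<j$.
\end{itemize}
By Markov's inequality, (i) fails with probability at most $bT\delta/\phi=1/(50M)$. By a union bound, (ii) fails with probability at most $2\phi MT/\eps=1/(50M)$. It remains to show that (i), (ii) and $\mathcal E_j$ cannot all hold.

Suppose they do. Then neither run has a server round between episodes $t_{j-1}$ and $t_j$, and both have the same consensus steps there. We maintain the following invariant over this interval: after $e$ of these steps, every agent at distance more than $e$ from $W$ has the same view in both runs. It holds at the start. A consensus step preserves it, with $e$ increased by one.

Now consider an episode $t$. Since $e\le E$, every unexposed agent takes the same action in both runs, and $f_j$ vanishes on that action. By (i), each $\bar f_l$ differs between the runs by at most $\phi$, and $\bar f_j\le\phi<\vartheta_t$ in the true run. Hence $J\le j$ in the true run. By (ii), the comparisons of $\bar f_l$ with $\vartheta_t$ for $l<j$ have the same outcomes in both runs.

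An agent at distance more than $e$ from $W$ takes the same action in both runs and is not in $W$. If $J<j$, it receives the same return because the stages agree. If $J=j$, it receives $1/2$ in both runs. So the invariant is preserved. We conclude that $J\le j$ in episode $t_j$, contrary to its definition.
\end{IEEEproof}

\subsection{Completion of the Proof}
Suppose that $M<\lfloor\ln A/\ln\Lambda\rfloor/(14\eps)$. Then $4M/\eps^2\le\eps^{-3}\ln A\le m$, so Lemma 6 applies. The integer $u=\min\{M,\lfloor\ln A/\ln\Lambda\rfloor\}$ satisfies $u\ge1$ and $u/M>14\eps$.

With probability at least $24/25$, none of $\mathcal E_1,\dots,\mathcal E_R$ occurs. In that case $t_R\le T$ would require $R$ server rounds before the final episode, while only $R-1$ are available. So $t_R=\infty$, and the output equals the output $\sigma'$ of the run on $\mathcal G_R$. Since $\sigma'$ is independent of $f_M$, Markov's inequality gives $\E\Pr_{\sigma'}(\bar f_M\ge\eps)\le\delta/\eps\le1/5000$. Thus $\alpha_{M+1}\le1/2$ under $\sigma'$, except with probability $1/2500$.

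Next, $A\delta^u\ge(\Lambda\delta)^u=(6M)^u$. So, except with probability $M^ue^{-(6M)^u}\le e^{-6}$, every set of $u$ functions among $f_1,\dots,f_M$ has an action on which they all equal one. Apply this to the $u$ largest of $\alpha_1,\dots,\alpha_M$. With probability above $1/2$, Lemma 6 gives
\[
2\Gap(\sigma)\ge\frac u{2M}-3\eps>4\eps .
\]
Hence $\E[\Gap(\sigma)]>\eps$ for some fixed choice of $f_1,\dots,f_M$, a contradiction.

Finally, if $bT^2\le\eps^5A$ and $R+1<1/(14\eps)$, then $\Lambda\le A$ because $14^4>30000$. This contradicts the bound just proved. \hfill$\blacksquare$

\section{Proofs of the Propositions and the Corollary}
\subsection{Proof of Proposition 1}
Put $d=\lceil\log_2(16T^2)\rceil$, $M=(R+1)d$ and $\zeta=32\eps\le1$. Suppose that $M\le\ln A/(10\zeta^2)$, so that $m\ge4M/\eps^2$. Use the game of Appendix B with independent uniform signs $f_j(a)$. For a fixed profile, the events $\bar f_j\ge\eps$ are independent, and each has probability at most $1/2$.

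Consider a reference run that uses $\mathcal G_{rd}$ in period $r$. The at most $T$ profiles planned for that period are independent of all $f_j$ with $j>(r-1)d$. Each therefore has $\bar f_j\ge\eps$ for all $j\le rd$ with probability at most $2^{-d}$. So the true run equals the reference run, except with probability $RT2^{-d}\le1/16$. The reference output is independent of the last $d$ functions. Hence it has $\alpha_{M+1}\le1/2$, except with probability $2\cdot2^{-d}\le1/8$.

Let $h(a)=\prod_{j\le M}(1+\zeta f_j(a))\ge0$. For fixed $j$, the variables $h(a)(f_j(a)-\zeta/2)$ are independent over $a$. They have mean $\zeta/2$ and second moment at most $4(1+\zeta^2)^M\le4A^{0.1}$. By Chebyshev's inequality, their sum is positive for every $j$, except with probability
\[
16MA^{-0.9}\zeta^{-2}\le1.6\cdot32^{-4}A^{-0.1}\ln A<1/16,
\]
where we used $A\ge\eps^{-5}$. In that case every $f_j$ has mean at least $16\eps$ under the distribution proportional to $h$.

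With probability at least $3/4$ all these events hold, and then $\max_a\sum_j\alpha_jf_j(a)\ge8\eps$. Lemma 6 gives $\Gap(\sigma)\ge2.5\eps$, which contradicts $\eps$-accuracy. \hfill$\blacksquare$

\subsection{Proof of Proposition 2}
We adapt the change of measure in \cite{auer}. All agents observe the same uniformly random local state $s$. Each state has a hidden best action $a_s^*$, drawn uniformly and independently. In each episode the environment draws one independent Bernoulli return per action, with mean $1/2+4\eps\mathbf 1[a=a_s^*]$. Every agent receives the return of its action. Accuracy $\eps$ requires that, under $\sigma$, agent 1 plays $a_s^*$ with probability at least $3/4$ on average.

Fix $s$ and the best actions of the other states. Let $\mathbb P_a$ be the law of the entire run when $a_s^*=a$, and let $\mathbb P_0$ be its law when all means at $s$ are $1/2$. Let $N_a$ count the episodes with state $s$ in which some agent plays $a$. Then $\sum_a\E_0N_a\le T\min\{m,A\}/S$, and the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le64\eps^2\E_0N_a$. By Pinsker's and Jensen's inequalities, the average probability of playing $a_s^*$ is at most
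\[
\frac1A+\sqrt{\frac{32\eps^2T\min\{m,A\}}{SA}} .
\]
Since $A\ge2$, the square root must be at least $1/4$. \hfill$\blacksquare$

\subsection{Proof of Corollary 1}
The hypotheses give $\eps^{-1}\ln A\le T^{0.1}$ and $V\le2\sqrt T$. Apply T1(a) with
\[
\eta=\frac{\ln T}{50},\qquad K=\lceil\sqrt T\,\rceil,\qquad R=\Big\lceil\frac{12\ln A}{\eta\eps}\Big\rceil,\qquad \tau=\lfloor T/R\rfloor=\Omega(T^{0.9}).
\]
The first term of (\ref{eq:main}) is at most $\eps/2$. The other two are $O(T^{-0.17}\sqrt{\ln T})$ and $O(T^{-0.32}\ln T)$. Since $\eps\ge T^{-0.1}$, their sum is at most $\eps/2$ when $T_0$ is large. This proves the upper bound.

A shorter protocol can be padded with unused episodes, so we may assume that exactly $T$ are played. We have $A\ge T^4$ and $m\ge T^{3.5}$, so T2 and P1 apply. If $R+1\ge\eps^{-1}\ln A$, the claimed lower bound for general protocols is immediate. Otherwise $\Lambda\le30000\,T^{3.5}\le T^4\le A$, and T2 gives $2R\ge R+1\ge\ln A/(112\,\eps\ln T)$. The bound without local updates follows from P1. \hfill$\blacksquare$

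\end{document}
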